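# Finding Similar Users Among Liars

Claude

*Autonomous unpublished manuscript*

**Abstract** In the user classification problem of Nisgav and Patt-Shamir, each of $n$ users holds a hidden vector of answers to $m$ queries. The goal is to separate any two groups of $\alpha n$ identical users that differ on $d$ queries, while asking each user as little as possible. Classification can be cheaper than reconstructing the vectors by a factor of $\log n$. However, reconstruction tolerates dishonest users, whereas the known bounds for classification need all answers to be fixed before the algorithm tosses its coins. We ask how much of this assumption is necessary. We show that it is needed only for the users being classified. Even if all others collude, lie adaptively and know all the coins, $O(\frac1\alpha\lceil\frac{\log n}{d}\rceil)$ queries per user suffice with high probability (for $m=n$ and $\alpha n=\Omega(\log^3 n)$). This matches the lower bound known for honest users at every distance $d<\alpha n$. If no answers are fixed in advance, that is, if the algorithm is deterministic, we show that for constant $\alpha$ the optimal number of rounds is $\Theta(n/d+\log n/\log\log n)$.

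**Keywords** user classification · collaborative filtering · Byzantine users · randomized algorithms · deterministic algorithms

## 1 Introduction

A social network that wishes to introduce its members to like-minded peers must first find out what to ask them. There may be a huge number of possible questions, of which only a few tell two communities apart, and no member will answer many. The natural remedy is to spread the questions over the population and pursue those that turn out to be controversial. But an open network also contains fake accounts, and these can make a useless question look controversial.

Nisgav and Patt-Shamir [14] formalized the task for an honest population. There are $n$ users and $m$ queries, and users who agree on all queries form a *type*. An algorithm must keep each type together, and must separate any two types that have $\alpha n$ members each and differ on at least $d$ queries. For $m=n$ and $d\ge\log^2 n$, their algorithm asks each user $O(1/\alpha)$ queries. Reconstructing the users' vectors takes $\Theta(\log n/\alpha)$ queries [2, 14].

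These two bounds hold under different assumptions. The reconstruction algorithm of [2] works however the remaining users behave. The analysis in [14] infers from a large minority in a sample that there is a large minority in the population. This inference fails if some users dissent when they are sampled and follow the crowd when everybody is asked. So is classification really easier than reconstruction, or is the saving paid for with trust?

We show that no trust is needed. Our main algorithm tolerates any number of dishonest users. For $m=n$ it meets the lower bound that [14] proves for honest ones, including in the range $\sqrt{\log n}<d<\log^2n$ where [14] leaves a gap (see Table 1). Its output is a single questionnaire of $O(1/\alpha)$ queries, the same for everybody, and a user's answers to it are her label.

| Distance $d$ | Lower bound, honest [14] | Upper bound, honest [14] | With liars [2] | With liars, this paper |
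|---|---|---|---|---|
| $1$ to $\sqrt{\log n}$ | $(\log n)/d$ | $(\log n)/d$ | $\log n$ | $(\log n)/d$ |
| $\sqrt{\log n}$ to $\log n$ | $(\log n)/d$ | $\sqrt{\log n}$ | $\log n$ | $(\log n)/d$ |
| $\log n$ to $\log^{3/2}n$ | $1$ | $\sqrt{\log n}$ | $\log n$ | $1$ |
| $\log^{3/2}n$ to $\log^2n$ | $1$ | $(\log^2 n)/d$ | $\log n$ | $1$ |
| $\log^2 n$ to $\alpha n$ | $1$ | $1$ | $\log n$ | $1$ |

**Table 1** *Queries per user in units of $1/\alpha$, up to constant factors, for $m=n$, $\alpha n=\Omega(\log^3n)$ and error probability $n^{-\Theta(1)}$.*

The main tool is a procedure that moves a list of queries past a row of small committees. In $O(1/\alpha)$ rounds it reduces $n/\log n$ queries to $O(1/\alpha)$, without losing any distinction between large types.

We also determine what happens when even the answers of the large types may depend on the algorithm's choices, as they may for a deterministic algorithm. For constant $\alpha$ and $m=n$, the optimal number of rounds is then $\Theta(n/d+\log n/\log\log n)$. In particular, a constant number of rounds does not suffice even for types that disagree on half of the queries.

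*Related Work.* The closest works are [14] and [2]. From [2] we take the idea of ignoring answer patterns that have few supporters in a random group of users. The algorithm there merges groups in pairs and pays $\Theta(1/\alpha)$ queries on each of logarithmically many levels, which is the cost we avoid. Gilbert et al. [7] study approximate reconstruction with a bounded number of dishonest users.

Awerbuch et al. [3] consider players who look for one good object despite a dishonest majority. For $m=n$ they obtain individual cost $O(\frac1\alpha\frac{\log n}{\log\log n})$ by limiting how often a player can mislead. Our deterministic algorithm uses a budget argument of the same kind. It is complicated by the fact that in classification no answer is known to be the honest one.

Steinhardt et al. [15] and Meister and Valiant [13] achieve a load independent of $n$ in crowdsourcing with a dishonest majority. Their guarantees allow a constant fraction of errors, so they do not distinguish vectors at distance $o(m)$. Graf et al. [8] separate two groups under random noise by first finding a discriminating feature. Dasgupta et al. [5] select queries when the vectors are known. That $k$ known vectors can be distinguished by $k-1$ coordinates is Bondy's theorem [4].

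Committees, and trees of committees, are standard in leader election [6, 11]. Sample sizes that grow like a tower of twos appear in coin tossing with limited adaptivity [1]. We use both ideas in Section 3.2. To our knowledge, neither the procedure of Section 3.1 nor the deterministic complexity of classification has been considered before.

*Organization.* Section 2 defines the model and states the theorems. Section 3 contains the algorithms, and Section 4 contains the lower bound for deterministic algorithms.

## 2 Formal Statements of the Model and Results

There are $n$ users and $m$ queries. Each user is *honest* or *dishonest*. An honest user has a *preference vector* in $\{0,1\}^m$ and answers according to it. The honest users and their vectors are fixed before any coin is tossed, and are unknown to the algorithm. The answers of dishonest users are chosen by an adversary who knows all vectors and all of the algorithm's coins, including future ones. The model of [14] is the case in which everybody is honest.

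A *type* is a maximal set of honest users with the same vector, and we use the same letter for the type and its vector. A type is *popular* if it has at least $\alpha n$ members. The *distance* between two types is the Hamming distance between their vectors.

In each *round*, the algorithm puts at most one query to each user. Its *query complexity* is the largest number of queries put to a single user. Logarithms are to base 2, and $n$ is assumed to be sufficiently large.

**Definition 1** A labeling of the users is *$(\alpha,d)$-separating* if all members of a popular type have the same label, and popular types at distance at least $d$ have different labels.

Our algorithms have the additional property that they never separate two honest users with the same vector. The main result is the following.

**Theorem 1** *For every integer $c\ge1$ there is a constant $\kappa$ such that the following holds. Let $\alpha n\ge\kappa\log^3n$, $1\le d\le m$ and $n^{-c}\le\delta\le1/2$, and put*
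$$Q=\frac1\alpha\left(1+\frac{m}{nd}\log\frac1{\alpha\delta}\right).$$
*Algorithm `Sep_Tree` has query complexity $O(Q)$ and takes $O(Q+\frac1\alpha\log^*n)$ rounds. Against every adversary, its output is $(\alpha,d)$-separating with probability at least $1-\delta$.*

For comparison, let $m=n$, $\frac{\log n}{n}\le\alpha\le\frac12$, $d<\alpha n$ and $\delta\ge3^{-\alpha n/2}$. Theorem 2 of [14] states that query complexity $\Omega(\frac1\alpha\lceil\frac{\log(1/\delta)}{d}\rceil)$ is then necessary, even if all users are honest. Hence for $\delta=n^{-c}$ the query complexity in Theorem 1 is optimal.

The $\log^*n$ term in the number of rounds can be avoided when $d\ge\frac mn\log^2n$; see Corollary 1. The same corollary improves the reconstruction bound of [2] when $m=o(n)$.

For deterministic algorithms we prove matching bounds.

**Theorem 2** *Fix $0<\alpha\le1/4$, and let $m=n$ and $1\le d\le n/2$. There is a deterministic algorithm that outputs an $(\alpha,d)$-separating labeling in $O(n/d+\log n/\log\log n)$ rounds against every adversary. The hidden constant is polynomial in $1/\alpha$.*

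**Theorem 3** *Let $\alpha\le1/4$, $m=n$ and $1\le d\le n/2$. Every deterministic algorithm that always outputs an $(\alpha,d)$-separating labeling takes $\Omega(n/d+\log n/\log\log n)$ rounds, even if all users are honest.*

## 3 Algorithms

We begin with Algorithm `Conveyor`, which shortens a list of queries provided that all of its committees are representative. Algorithm `Sep_Tree` uses it as a black box, with committees so small that many of them are not representative. The deterministic Algorithm `Sep_Det` is independent of these two.

### 3.1 Algorithm `Conveyor`

Let $k=\lceil1/\alpha\rceil$. A *committee of strength $s$* is a set of $sk$ users. It *represents* a type if it contains at least $s/2$ members of that type. To ask a committee a query means to ask all of its members, which takes one round.

The answers given so far partition a committee into *blocs*, which are the maximal sets of members who have answered identically. A bloc is *large* if it has at least $s/2$ members. A query *splits* the committee if it divides some large bloc into two large blocs.

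Two observations underlie the algorithm. First, liars can make a committee split, but only $O(k)$ times. It therefore pays to keep using the same committees, since every new committee brings fresh liars. Second, suppose that a committee sees queries in the order of a fixed list. If it represents two types and is shown the *first* query of the list on which they differ, then it must split, no matter which earlier queries it has skipped. So a query that fails to split any one committee can be discarded.

What remains is to schedule the committees so that each sees its queries in order, and none is idle before it retires. We give each committee a *credit*, which is the number of queries it may still discard. The list is laid out along the committees according to their credits, and it advances by one position in each round. We call the entries of the list *items*, since a query may appear more than once.

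```
Algorithm 1  Conveyor(Λ; C_1,…,C_r; b)
             Λ is a list of at most rb items; C_1,…,C_r are disjoint committees

1: F ← ∅; choose integer credits 0 ≤ b_j ≤ b with b_1+…+b_r = |Λ|
2: while Λ is not empty do
3:    cut Λ into consecutive segments of lengths b_1,…,b_r
4:    for all j with b_j > 0, in parallel, do
5:       ask C_j the first item of segment j
6:       if it does not split C_j, delete it from Λ and decrease b_j by 1
7:    if Λ is not empty then
8:       move the first item of Λ to F; decrease the last positive credit by 1
9: return F
```

Each iteration takes one round and preserves the identity $\sum_jb_j=|\Lambda|$.

**Theorem 4** *Whatever the answers, `Conveyor` takes fewer than $b+2k$ rounds, and $|F|<b+2k$. Moreover, if types $A$ and $B$ are represented in all $r$ committees, then:*

1. *If $A$ and $B$ differ on some item of the input list, they differ on some item of $F$.*
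2. *The answers of $A$ to the whole input list can be computed from the transcript and the answers of $A$ to $F$.*

The point is that the bounds do not depend on $r$. Before proving the theorem we derive a consequence.

Our committees are always disjoint intervals, at predetermined positions, in a uniformly random permutation of the users. Fix a popular type $A$ and $f$ committees of strength $s$. The number of members of $A$ in their union is hypergeometric with mean at least $fs$. The Chernoff bound applies to such variables [9], so
$$\Pr[\text{none of the $f$ committees represents }A]\le e^{-fs/8}.\tag{1}$$

**Corollary 1** *For every $c\ge 1$ there is a constant $\kappa$ such that, if $\alpha n\ge\kappa\log n$, each of the following can be done with probability at least $1-n^{-c}$ against every adversary:*

1. *Reconstructing the vector of every user of a popular type in $O(\frac1\alpha(1+\frac mn\log n))$ rounds.*
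2. *Finding an $(\alpha,d)$-separating labeling in $O(\frac1\alpha(1+\frac m{nd}\log^2n))$ rounds.*

*Proof* Form $r=\lfloor n/(sk)\rfloor$ committees of strength $s=\lceil8(c+3)\ln n\rceil$. By (1) and a union bound, all of them represent all popular types, except with probability $n^{-c-1}$. Given a list of $N$ queries, run `Conveyor` with $b=\lceil N/r\rceil$ and then put $F$ to all users. This takes $O(k+Nk\log n/n)$ rounds.

For the first claim, use the list of all queries and apply part 2 of Theorem 4.

For the second, use $N=\lceil(c+3)\frac md\ln n\rceil$ independent uniform queries. Except with probability $n^{-c-1}$, every two popular types at distance at least $d$ differ on this list. Label the users by their answers to $F$ and apply part 1. □

We now prove the two lemmas needed for Theorem 4.

**Lemma 1** *In any sequence of queries, and for any answers, a committee is split at most $2k-1$ times.*

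*Proof* Form a tree whose nodes at depth $t$ are the large blocs after $t$ queries. The parent of a node is the bloc that contained it one query earlier, which is also large. Distinct leaves are disjoint sets, each containing at least $s/2$ of the $sk$ members. So there are at most $2k$ leaves, and at most $2k-1$ nodes have two children. Every split produces such a node. □

**Lemma 2** *The items put to a committee appear in strictly increasing order of their positions in the input list.*

*Proof* Suppose that $C_j$ is asked item $x$ in some iteration. At Step 3, the items preceding $x$ are exactly those of segments $1,\dots,j-1$. Each deletion among them decreases one of $b_1,\dots,b_{j-1}$. Let $p=b_1+\dots+b_{j-1}$ after the deletions. At that moment at most $p+1$ items of $\Lambda$ precede or equal $x$ in the input order. If there is any such item, Step 8 removes one. So at most $p$ remain at the end of the iteration.

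If $b_j=0$ at that point, $C_j$ is never asked again. Otherwise Step 8 did not change $b_1,\dots,b_{j-1}$, and the next item put to $C_j$ is item number $p+1$ of $\Lambda$. This item comes after $x$. □

*Proof of Theorem 4* Credits never increase. If iteration $t$ takes place, some committee has positive credit at the start of each of the iterations $1,\dots,t$. In each of the first $t-1$, it was split or it lost a credit. By Lemma 1, $t-1\le(2k-1)+(b-1)$, so $t<b+2k$. Each iteration adds at most one item to $F$.

For part 1, let $x$ be the first item on which $A$ and $B$ differ, and suppose that $x$ is put to $C_j$. By Lemma 2, $A$ and $B$ agree on everything $C_j$ was asked before. Thus $A\cap C_j$ and $B\cap C_j$ lie in one bloc, and $x$ divides this bloc into two large blocs. Hence $x$ is never deleted in Step 6. Since $\Lambda$ ends up empty, $x\in F$.

For part 2, we compute the answers of $A$ in list order. Those in $F$ are given. Any other item $x$ was deleted by some committee $C_j$. By Lemma 2, we already know the answers of $A$ to all items put to $C_j$ before $x$, so we can identify the large bloc that contained $A\cap C_j$. The part of this bloc that answered $x$ as $A$ does is large. The other part is not, because $x$ did not split $C_j$. This determines the answer of $A$ to $x$. □

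### 3.2 Algorithm `Sep_Tree`

Corollary 1 loses a factor of $\log n$ because all of its committees must be representative. We now start with committees of constant strength, and strengthen them as the list gets shorter. Committees of strength $s$ are reliable enough for a conveyor with $2^{\Omega(s)}$ committees, so about $\log^*n$ stages suffice.

Let $\sigma=16(c+7)$, and let $\lambda$ be the power of two with $\log n\le\lambda<2\log n$. Define
$$x_0=1,\qquad x_i=\min\{2^{x_{i-1}},\lambda\},$$
and let $h$ be the first index with $x_h=\lambda$. Then $h\le\log^*n$. The numbers $x_0,\dots,x_h$ are strictly increasing powers of two, so $x_i\ge2^i$.

Let $M_0$ be the largest power of two not exceeding $n/(5\sigma k)$. Then $M_0\ge\alpha n/(20\sigma)$, and we choose $\kappa$ so that $M_0\ge16\lambda^3$. Put $M_i=M_0/x_i^2$ for $i\le h$, and $M_{h+1}=1$.

Consider the tree with $M_i$ nodes on level $i$, in which each node on level $i\ge1$ has $r_i=M_{i-1}/M_i$ children. Each leaf gets one committee of strength $s_0=\sigma$. Each node on level $i\ge1$ gets $2r_i$ committees of strength $s_i=\sigma x_{i-1}$. The number of users required is
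$$M_0\sigma k+\sum_{i=1}^{h+1}2M_{i-1}\sigma x_{i-1}k=M_0\sigma k\Big(1+\sum_{i=0}^{h}\frac2{x_i}\Big)\le5M_0\sigma k\le n,$$
so all the committees can be disjoint. Finally, let
$$T=\Big\lceil\frac{2m}{M_0d}\ln\frac1{\alpha^2\delta}\Big\rceil=O(Q).$$

```
Algorithm 2  Sep_Tree

1: cut the committees out of a uniformly random permutation of the users
2: for all leaves, in parallel, do
3:    draw T independent uniform queries and put them to the leaf's committee
4:    pass to the parent those queries that split the committee
5: for i = 1,…,h+1 do
6:    for all nodes on level i, in parallel, do
7:       concatenate the lists received from the children
8:       run Conveyor on this list with the node's committees and b = 2k
9:       pass the result to the parent (at the root, call it F)
10: put F to all users, and label each user by her answers
```

Every node passes on fewer than $4k$ items, by Lemma 1 for leaves and by Theorem 4 for the other nodes. So the list in Step 7 has at most $2r_i\cdot2k$ items, as `Conveyor` requires.

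Call a node *bad for $A$* if one of its committees does not represent $A$. Call a leaf *safe for $A$* if no node on its path to the root, including the leaf itself, is bad for $A$. These notions depend only on the permutation in Step 1, so the adversary has no influence on them.

**Lemma 3** *With probability at least $1-n^{-c}/2$, for every popular type $A$ at least $3/4$ of the leaves are safe for $A$.*

*Proof* Fix $A$ and a level $i$. Let $N_i$ be the number of committees on this level, and let $f=\lceil2^{-i-3}M_i\rceil$. We claim that
$$eN_i/f\le e^{s_i/16}\qquad\text{and}\qquad fs_i\ge\sigma\lambda.\tag{2}$$

For $i=0$ we have $eN_0/f\le8e\le e^{\sigma/16}$ and $fs_0\ge\sigma M_0/8\ge\sigma\lambda$.

For $i\ge1$, write $x=x_{i-1}$, so that $x\ge2^{i-1}\ge i$. We have $r_i\le4^x$. Indeed, $r_i\le x_i^2\le 4^x$ for $i\le h$, and $r_{h+1}\le n\le2^{\lambda}=2^{x_h}$. Since $N_i=2r_iM_i$,
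$$eN_i/f\le e\,2^{i+4}r_i\le16e\cdot8^x\le e^{7x}\le e^{s_i/16}.$$
The second inequality of (2) holds at the root because $s_{h+1}=\sigma\lambda$. For $1\le i\le h$,
$$fs_i\ge\frac{\sigma xM_0}{2^{i+3}x_i^2}\ge\frac{\sigma M_0}{16\lambda^2}\ge\sigma\lambda.$$
This proves (2).

By (1) and (2), the probability that at least $f$ committees on level $i$ fail to represent $A$ is at most
$$\binom{N_i}{f}e^{-fs_i/8}\le\Big(\frac{eN_i}f\Big)^fe^{-fs_i/8}\le e^{-fs_i/16}\le n^{-c-7}.$$
Take a union bound over all popular types and all levels. With the stated probability, for every popular $A$ and every $i$, fewer than a $2^{-i-3}$ fraction of the nodes on level $i$ are bad for $A$. All nodes on a level have the same number of leaves below them. So the fraction of unsafe leaves is at most $\sum_{i\ge0}2^{-i-3}=1/4$. □

**Lemma 4** *Suppose that a leaf is safe for both $A$ and $B$, and that it draws a query on which they differ. Then $A$ and $B$ receive different labels, whatever the adversary does.*

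*Proof* The first such query drawn at the leaf splits its committee, as in the proof of Theorem 4, and is passed to the parent. By part 1 of Theorem 4 and induction along the path, the output of every ancestor contains a query on which $A$ and $B$ differ. In particular, $F$ does. □

*Proof of Theorem 1* Each user sits on at most one committee, so she answers at most $\max\{T,4k\}+4k=O(Q)$ queries. The number of rounds is at most $T+4k(h+2)$. Honest users with the same vector give the same answers to $F$.

Fix a permutation for which the conclusion of Lemma 3 holds. Let $A$ and $B$ be popular types at distance at least $d$. At least $M_0/2$ leaves are safe for both, and the queries in Step 3 are independent of the permutation. By Lemma 4, the probability that $A$ and $B$ get the same label is at most
$$(1-d/m)^{TM_0/2}\le\exp\Big(-\frac{TM_0d}{2m}\Big)\le\alpha^2\delta.\tag{3}$$
There are at most $1/(2\alpha^2)$ such pairs. The total error probability is therefore at most $\delta/2+n^{-c}/2\le\delta$. □

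The algorithm also applies to the search problem of [3], provided that public coins are available, which [3] does not assume. Regard the objects as queries, with answer 1 for a good object, and add $n$ imaginary honest users who always answer 0. Separating them from the real honest players forces $F$ to contain a good object. Only one pair of types matters in (3). So with $n$ objects, one of them good, and $\alpha n=\Omega(\log^3 n)$, all honest players find it with constant probability using $O(1/\alpha)$ probes each and $O(\frac1\alpha\log^*n)$ rounds.

### 3.3 Algorithm `Sep_Det`

We now prove Theorem 2. Here $m=n$. We assume $d\ge2$, since for $d=1$ we can ask everybody everything. A user is never asked the same query twice; if the algorithm needs her answer again, it uses the recorded one.

Without coins, the adversary can arrange for any given small committee to contain no member of a popular type. We therefore spread every list of queries over the whole population, using an expander.

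For all $n$ and $D\ge3$ there is a $D$-regular bipartite multigraph with $n$ vertices on each side whose nontrivial eigenvalues are at most $2\sqrt{D-1}$ in absolute value [12]. We identify one side with the users and call the vertices of the other side *seats*. By the expander mixing lemma [10], the number of edges between a set $W$ of users and a set $Z$ of seats satisfies
$$\big|e(W,Z)-D|W||Z|/n\big|\le2\sqrt{D|W||Z|}.\tag{4}$$

A *survey of degree $D$* of a list of $\ell$ queries gives each query its own $g=\lfloor n/\ell\rfloor$ seats, so that $g\ell\ge n/2$. Along each edge to such a seat, the user answers the seat's query, provided that she is *active* (defined below). We call this answer a *vote*. A survey takes at most $D$ rounds.

The survey *refutes* an answer to a query if that answer gets fewer than $\alpha Dg/4$ votes. A query is *contested* if neither of its answers is refuted. The survey *passes* if at least half of its queries are contested, and otherwise it *fails*.

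The algorithm repeatedly narrows a list of contested queries by a factor $z$, until a single query remains. If a shorter list turns out not to be contested, the users who made it look contested are penalized. Each user carries a number called her *blame*, and she is active if her blame is less than $D$ and she has not been expelled. The parameters are
$$D=\lceil2^{19}/\alpha^4\rceil,\qquad D_0=\lceil256n/(\alpha d)\rceil,$$
the power of two $\ell_0$ in $(d/4,d/2]$, and the least power of two $z\ge\max\{2,\sqrt{\log n}\}$. The first call is made with the set of all users.

```
Algorithm 3  Sep_Det(S)        only users of S take part

1: give every user of S blame 0; nobody is expelled
2: Σ ← survey of all n queries, of degree D_0
3: if fewer than d/2 queries are contested, give S a new label and return
4: Λ ← any ℓ_0 contested queries; Σ' ← survey of Λ, of degree D
5: if Σ' fails, expel all who voted in Σ for an answer refuted by Σ'; go to 2
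6: Σ ← Σ'
7: if |Λ| = 1, put its query to all of S, call Sep_Det in parallel on the
      two resulting parts of S, and return
8: divide |Λ|/2 queries contested in Σ into groups of size max{1, |Λ|/z}
9: for each group Γ in turn do
10:    Σ' ← survey of Γ, of degree D
11:    if Σ' passes, set Λ ← Γ and go to 6
12:    for every vote in Σ for an answer refuted by Σ',
          add 1 to the voter's blame
13: go to 2
```

We first show that setbacks are rare because each one uses up many users. We then show that few of these users belong to a popular type.

**Lemma 5** *In one call, not counting its recursive calls:*

1. *Users are expelled on at most $8/\alpha$ occasions.*
2. *The total blame is less than $2Dn$.*
3. *Step 12 is executed at most $32z/\alpha$ times, and Step 13 at most $64/\alpha$ times.*

*Proof* Consider an expulsion. Let $Y$ be the set of users expelled, and let $Z$ be the set of seats, in $\Sigma$, of the queries that have an answer refuted by $\Sigma'$. Then $|Z|>\ell_0/2>d/8\ge32n/(\alpha D_0)$. These queries were contested in $\Sigma$, so $e(Y,Z)\ge\alpha D_0|Z|/4$. If $|Y|<\alpha n/8$, then (4) gives
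$$e(Y,Z)<\alpha D_0|Z|/8+\sqrt{\alpha D_0n|Z|/2}\le\alpha D_0|Z|/4,$$
a contradiction. Thus each expulsion removes at least $\alpha n/8$ previously active users, which proves part 1.

When Step 6 is executed, every voter in the new $\Sigma$ has blame less than $D$. Until $\Sigma$ is replaced, only votes in $\Sigma$ are blamed. Each is blamed at most once, because the groups are disjoint. A user has at most $D$ such votes, so her blame always stays below $2D$. This proves part 2.

In Step 12, let $g=\lfloor n/|\Lambda|\rfloor$. More than $|\Gamma|/2$ queries have a refuted answer, and all of them were contested in $\Sigma$. The blame added is therefore at least
$$\alpha Dg|\Gamma|/8.\tag{5}$$
This is at least $\alpha Dn/(16z)$. If Step 13 is reached, then the groups, of total size $|\Lambda|/2$, have together added at least $\alpha Dn/32$. Part 3 now follows from part 2. □

**Lemma 6** *Let $A\subseteq S$ be a popular type. In every survey of the call, of degree $D'$ and with $\ell$ queries, the answer of $A$ is refuted on at most $32n/(\alpha D'g)\le64\ell/(\alpha D')$ queries, where $g=\lfloor n/\ell\rfloor$.*

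*Proof* Suppose first that the set $W$ of active members of $A$ has size at least $\alpha n/2$ during the survey. Let $Z$ be the set of seats of the queries on which the answer of $A$ is refuted. Then
$$e(W,Z)\le\alpha D'|Z|/4\le D'|W||Z|/(2n).$$
By (4), $D'|W||Z|\le16n^2$. Hence $|Z|\le32n/(\alpha D')$, which gives the claim for this survey.

It remains to show, by induction on the surveys, that $|W|\ge\alpha n/2$. Assume that the claim holds for all earlier surveys.

Each expulsion removed at most
$$\frac{64\ell_0}{\alpha D}\cdot D_0\le\frac{2^{14}n}{\alpha^2D}$$
members of $A$. By Lemma 5, at most $2^{17}n/(\alpha^3D)\le\alpha n/4$ members have been expelled in total.

Each execution of Step 12 added at most $\frac{64|\Gamma|}{\alpha D}\cdot Dg$ to the blame of the members of $A$, where $g$ is as in (5). This is at most a $512/(\alpha^2D)$ fraction of the blame added in that step. By Lemma 5, the total blame of $A$ is at most $1024n/\alpha^2$. So at most $1024n/(\alpha^2D)\le\alpha n/4$ of its members have blame $D$ or more.

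Hence at least $\alpha n/2$ members of $A$ are active. □

*Proof of Theorem 2* Users are separated only by their answers to a common query, so a type is never divided. Suppose that $S$ contains two popular types at distance at least $d$. By Lemma 6, a survey in Step 2 refutes the answer of each of them on at most $32n/(\alpha D_0)\le d/8$ queries. At least $3d/4$ queries are then contested, so $S$ is not labeled in Step 3. The output is therefore $(\alpha,d)$-separating.

By Lemma 5, a call executes Step 2 at most $72/\alpha+1$ times. After each execution, at most $2+\log n/\log z$ surveys of degree $D$ pass before the next execution or the end of the call. In the whole call, $O(z/\alpha)$ surveys of degree $D$ fail. So a call takes
$$O\Big(\frac1\alpha\Big(D_0+Dz+D\,\frac{\log n}{\log z}\Big)\Big)=\alpha^{-O(1)}\Big(\frac nd+\frac{\log n}{\log\log n}\Big)$$
rounds.

The query used in Step 7 was contested in a survey with $g=n$. Each of its answers got at least $\alpha Dn/4$ votes, and so was given by at least $\alpha n/4$ users. Each part of $S$ is thus smaller than $S$ by at least $\alpha n/4$, and the recursion has depth $O(1/\alpha)$. □

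## 4 A Lower Bound

Theorem 3 follows from the next two lemmas. In both, $m=n$, $\alpha\le1/4$ and $d\le n/2$, and all users are honest. We fix a deterministic algorithm that always outputs an $(\alpha,d)$-separating labeling within $T\ge1$ rounds. We may assume that it never asks a user the same query twice. For a set $X$ of queries, $\mathbf 1_X$ denotes its indicator vector.

The first lemma hides the difference between two types on rarely asked queries.

**Lemma 7** $T>n/(4d)$.

*Proof* Run the algorithm with all answers equal to 0. Let $X$ consist of the $d$ queries asked least often. Together they are asked at most $dT$ times. If $dT\le n/4$, then at least $3n/4$ users are asked no query of $X$.

Give the vector $\mathbf 1_X$ to any $\lfloor n/2\rfloor$ of these users, and the zero vector to everybody else. The execution is unchanged. There are now two popular types at distance $d$, so the output must be exactly the partition into these types. This cannot hold for every choice of the $\lfloor n/2\rfloor$ users. □

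The second lemma does the opposite: it lets almost every query distinguish two types. The adversary withdraws a query only when the number of users asked about it jumps by a large factor. This is cheap, because comparatively few users have answered it before. To avoid it, the algorithm must increase the audience of a query slowly.

**Lemma 8** $T(16T)^T>n/16$. *In particular,* $T=\Omega(\log n/\log\log n)$.

*Proof* Let $z=16T$, and suppose that $Tz^T\le n/16$. Divide the users into sets $L$ and $R$ with $|L|=\lfloor n/2\rfloor$, and fix $u\in R$. Let $w_t(q)$ be the number of users who are asked query $q$ in rounds $1,\dots,t$, with $w_0(q)=0$.

We construct the answers round by round. Once the queries of round $t$ are known, we permanently *freeze* every unfrozen query $q$ such that

- (a) $w_t(q)>z\max\{1,w_{t-1}(q)\}$, or
- (b) $q$ is put to $u$ in round $t$.

Users in $L$ then answer 1 to unfrozen queries and 0 to frozen ones. Users in $R$ answer 0 to everything. By induction, a query that is unfrozen after round $t$ has $w_t(q)\le z^t$.

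Call a user *spent* if she answered 1 to a query that was frozen later. Freezing $q$ in round $t$ spends at most $w_{t-1}(q)$ users. At most $nT$ answers are given in total. So rule (a) freezes at most $nT/z=n/16$ queries, and spends at most $nT/z=n/16$ users. Rule (b) freezes at most $T\le n/16$ queries, and spends at most $Tz^T\le n/16$ users.

Let $X$ be the set of queries that are never frozen. Then $|X|\ge7n/8\ge d$. Give the vector $\mathbf 1_X$ to every unspent user in $L$, and the zero vector to every user in $R\setminus\{u\}$. Give each spent user any vector consistent with her answers. This assignment agrees with the execution, and both $\mathbf 1_X$ and the zero vector are held by at least $n/4$ users.

User $u$ was asked only frozen queries and always answered 0. Her answers are therefore consistent with both vectors. We obtain two instances with the same execution, and hence the same output. In both, the two types must receive different labels, and $u$ must receive the label of her own type. The output is wrong on one of them. □

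Lemma 8 bounds the number of rounds only, whereas the proof of Lemma 7 applies to query complexity as well. We have not determined the deterministic query complexity, nor the exact dependence on $\alpha$ in Theorem 2. For randomized algorithms, we do not know whether dishonest users force the term $\frac1\alpha\log^*n$ in the number of rounds. We also do not know whether the bound of Theorem 1 can be met without knowing $\alpha$ and $d$, in the manner of the anytime algorithm of [14].
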